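\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Nor}{\operatorname{Nor}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Efficient estimators of sparse random intersection graphs with thinned communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A thinned random intersection graph is a union of many small overlapping Bernoulli graphs. When the mean degree is bounded, the communities cannot be reconstructed, and the known estimators of the model rely on a few subgraph counts. We prove that the model is locally asymptotically normal, and that maximum likelihood is asymptotically normal and efficient, outside a set of parameters of vanishing Lebesgue measure. No decay of correlations is assumed. For binomial community sizes, in an explicit region which contains every mean degree, there are no exceptional parameters, and moment estimators based on sufficiently many subgraphs come arbitrarily close to maximum likelihood. The known estimator based on links, 2-stars, and triangles can lose an arbitrarily large factor.
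\end{abstract}

\section{Introduction}

A sparse network with many triangles is naturally modeled as a union of small overlapping groups. In the thinned random intersection graph, each of $m$ communities picks a random set of nodes and links each pair of its members with probability $q$. Only the union is observed. When $m$ is proportional to the number of nodes $n$, the graph has bounded mean degree and nonvanishing transitivity.

Karjalainen, van Leeuwaarden, and Leskel\"a \cite{KLL}, extending \cite{KL}, showed that for binomial community sizes the parameters are consistently estimated from the numbers of links, 2-stars, and triangles. Later work describes clustering and percolation \cite{BL}, clique and cycle frequencies \cite{GKL}, and limit laws of subgraph counts \cite{BKL,RS}. Estimators based on subgraph counts have also been developed for a related class of models in econometrics \cite{CJ}. The reconstruction of communities of a fixed size is studied in \cite{BGPY,GLX}. These results do not tell how accurately the parameters can be estimated, or how much is lost by counting subgraphs.

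Both questions concern the likelihood, which is a sum over all ways of explaining the graph by communities. Local asymptotic normality of the latent data need not survive such a loss of information, and sufficient conditions are given in \cite{LY}. For stochastic block models it was proved by Bickel, Choi, Chang, and Zhang \cite{BCCZ} when the degrees grow faster than $\log n$, so that the latent labels can be recovered. The score and the missing information of sparse block models are discussed in \cite{Gh}. For hidden Markov models the proof rests on the decay of conditional correlations \cite{BRR}. Neither route is open here. An isolated 2-star may come from one community or from two, and the graph contains a linear number of such ambiguities. In the giant component they interact, and no general decay of correlations is known.

In this paper we prove that, for most parameters, sums over the latent communities are nevertheless asymptotically Gaussian given the graph. This yields local asymptotic normality (Theorem~\ref{the:LAN}), and then efficiency of maximum likelihood, a Wilks theorem, and a Bernstein--von Mises theorem (Theorem~\ref{the:MLE}). For sufficiently thin binomial communities we show that subgraph counts carry all the information, at every parameter value (Theorem~\ref{the:Moments}), and that the estimator of \cite{KLL} may use only a small part of it (Proposition~\ref{the:Loss}). To our knowledge these are the first efficiency results for the model.

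The proof expands the score into orthogonal terms indexed by finite collections of communities. Adding random communities can only destroy information, and hence for most parameters the expansion is carried by small collections. This step borrows from noise stability \cite{BKS} and from perturbation arguments for sparse inference problems \cite{Mo}. The main difficulty is to show that only \emph{connected} collections contribute. The number of components of a graph equals its number of nodes minus the sum of the ranks of its blocks, an identity of the kind which underlies the Bethe free energy \cite{MM}. We realize both terms by deletions that can be performed on the observed graph, without knowing the communities. Multiplying each term of an expansion by its number of components therefore preserves, asymptotically, the functions of the observed graph. This forces the disconnected terms of the score to vanish.

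\vspace{.3cm}
\noindent{\bf Notation.}
Limits are taken as $n\to\infty$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when also $b\lesssim a$. Constants are uniform over the parameter set. A set of links $F$ is viewed as a graph without isolated nodes, with $v(F)$ nodes, $c(F)$ components, and rank $\rk F=v(F)-c(F)$. The number of copies of $F$ in $G$, induced or not, is $N_F$. A function is \emph{invariant} if it is unchanged by relabeling the nodes. The normal law is denoted by $\Nor$, and it may be degenerate.

\section{Model description}

A \emph{community} is a graph $C=(V,E)$ with $V\subset\{1,\dots,n\}$, and its size is $|C|=|V|$. Let $C_1,\dots,C_m$ be independent communities. Each has a size drawn from a distribution $\pi$ and a uniformly random node set of that size, and contains each possible link independently with probability $q$. We observe the graph $G$ on $\{1,\dots,n\}$ with link set $E_1\cup\dots\cup E_m$.

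The sizes come from a power series family. Fix weights $\omega_x>0$, $x\ge0$, such that $\omega_{x+1}\le\omega_*(x+1)\omega_x$ for some constant $\omega_*$, and let
\[
 m=\lfloor\gamma n\rfloor,\qquad
 \pi(x)=\frac1{g_n(\theta)}\binom nx\omega_x\Big(\frac\theta n\Big)^x,\quad 0\le x\le n,
\]
where $g_n(\theta)$ is the normalizing constant. Let $\theta_*$ be the radius of convergence of $g(\theta)=\sum_x\omega_x\theta^x/x!$. The unknown parameter $\xi=(\gamma,\theta,q)$ belongs to an arbitrary compact box
\[
 \Theta\subset(0,\infty)\times(0,\theta_*)\times(0,1)
\]
with nonempty interior. On $\Theta$, the function $g_n$ and its derivatives converge to those of $g$ at rate $O(1/n)$.

The weights $\omega_x=\Gamma(x+r)$ give negative binomial sizes in the limit, and $\omega_x=x!(1+x)^{-r}$ gives power laws with an exponential cutoff. The choice $\omega_x=1$ is the \emph{Bernoulli model} of \cite{KLL}, where a node joins each community with probability $p=\theta/(n+\theta)$. There the limiting mean degree is $\lambda=\gamma\theta^2q$, and the limiting mean number of memberships is $\mu=\gamma\theta$.

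\section{Analysis of the likelihood}

\subsection{Latent and observed information}

For an invariant vector-valued function $h$ of a community, bounded by a polynomial in the size, let
\[
 \Delta(h)=n^{-1/2}\sum_{k=1}^m\big(h(C_k)-\E h(C_k)\big).
\]
If the nonempty communities were observed, the normalized score for $\xi$ would be asymptotically equal to $\Delta_n=\Delta(h^*)$, where
\[
 h^*(C)=\bigg(\frac{1\{V\ne\emptyset\}}{\gamma\pi(0)},\ \frac{|V|}{\theta},\ \frac{|E|-q\binom{|V|}2}{q(1-q)}\bigg).
\]
We define the observed score and the information per node by
\[
 T_n=\E[\Delta_n\mid G],\qquad I_n=\Cov(T_n).
\]

\subsection{Local asymptotic normality}

\begin{theorem}
\label{the:LAN}
There are sets $\Theta_n\subset\Theta$, with the Lebesgue measure of $\Theta\setminus\Theta_n$ tending to zero, such that the following hold under $\pr_{\xi_n}$ for every sequence $\xi_n\in\Theta_n$.
\begin{enumerate}
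\item[(i)] For every fixed $h$ as above, the bounded Lipschitz distance between the conditional law of $\Delta(h)$ given $G$ and
\[
 \Nor\big(\E[\Delta(h)\mid G],\ \E\Cov(\Delta(h)\mid G)\big)
\]
tends to zero in probability.
\item[(ii)] The eigenvalues of $I_n$ are eventually bounded away from $0$ and $\infty$, the vector $I_n^{-1/2}T_n$ converges in law to $\Nor(0,\Id)$, and for every $u\in\R^3$,
\begin{equation}
 \label{eq:LAN}
 \log\frac{\pr_{\xi_n+u/\sqrt n}(G)}{\pr_{\xi_n}(G)}=u^\top T_n-\tfrac12u^\top I_nu+o_\pr(1).
\end{equation}
\end{enumerate}
\end{theorem}

\section{Efficient estimation of sparse models}

\subsection{Maximum likelihood}

Let $\hat\xi$ be any maximizer of $\pr_\xi(G)$ over $\Theta$.

\begin{theorem}
\label{the:MLE}
Every moment of $\sqrt n(\hat\xi-\xi)$ is bounded uniformly in $n$ and $\xi\in\Theta$. Moreover, the following hold for every sequence $\xi_n\in\Theta_n$.
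\begin{enumerate}
\item[(i)] $\sqrt n(\hat\xi-\xi_n)=I_n^{-1}T_n+o_\pr(1)$. In particular, $\sqrt nI_n^{1/2}(\hat\xi-\xi_n)$ converges to $\Nor(0,\Id)$ in law and in all moments.
\item[(ii)] For any estimator $\xi^\circ$, any $a\in\R^3$, and any $b_n\to\infty$,
\[
 \sup_{\xi\in\Theta:\,|\xi-\xi_n|\le b_n/\sqrt n}n\,\E_\xi\big(a^\top(\xi^\circ-\xi)\big)^2\ \ge\ a^\top I_n^{-1}a-o(1).
\]
\item[(iii)] $2\log\big(\pr_{\hat\xi}(G)/\pr_{\xi_n}(G)\big)$ converges in law to $\chi^2_3$.
\item[(iv)] For any prior with a continuous positive density on $\Theta$, the posterior law of $\sqrt n(\xi-\hat\xi)$ is within $o_\pr(1)$ of $\Nor(0,I_n^{-1})$ in total variation.
\end{enumerate}
\end{theorem}

Parts (iii) and (iv) give confidence regions which require no formula for $I_n$.

\subsection{Moment estimators in the Bernoulli model}

Fix $K\ge3$, and let $N$ be the vector of counts $N_F$ of all connected graphs with $2,\dots,K$ nodes. In the Bernoulli model the limits
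\[
 d(\xi)=\lim\E_\xi N/n,\qquad \Gamma(\xi)=\lim\Cov_\xi(N)/n
\]
exist and are polynomials in $\xi$ (Section~\ref{sec:Counts}). Let $\dot d$ be the Jacobian of $d$, and let $B=\dot d^\top(\Gamma+K^{-1}\Id)^{-1}$. Let $\tilde\xi\in\Theta$ be a least squares fit of the link, 2-star, and triangle coordinates of $d$ to those of $N/n$. We use the one-step generalized moment estimator (cf.\ \cite{Ha})
\[
 \check\xi_K=\tilde\xi+(B\dot d)^{-1}B\,(N/n-d),
\]
where $B$, $d$, and $\dot d$ are evaluated at $\tilde\xi$. For fixed $K$ it is computable in polynomial time.

\begin{theorem}
\label{the:Moments}
Consider the Bernoulli model, and let $\xi$ be an interior point of $\Theta$ such that
\begin{equation}
 \label{eq:Thin}
 \theta q(2-q)\le1,\qquad\text{that is,}\qquad(2-q)\lambda\le\mu.
\end{equation}
Then the conclusions of Theorems~\ref{the:LAN} and~\ref{the:MLE} hold for every sequence $\xi_n\to\xi$, and $I_n$ converges to a matrix $I(\xi)$. Furthermore, for every $\varepsilon>0$,
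\[
 \lim_{K\to\infty}\limsup_{n\to\infty}\ \pr_{\xi_n}\big(\sqrt n\,|\check\xi_K-\hat\xi|>\varepsilon\big)=0.
\]
\end{theorem}

Condition \eqref{eq:Thin} does not involve $\gamma$, so the mean degree is arbitrary. The next result compares maximum likelihood with the estimator
\[
 \tilde q=\frac{3nN_{K_3}}{nN_{S_2}-2N_{K_2}^2}
\]
of \cite{KLL}, where $S_2$ is the 2-star.

\begin{proposition}
\label{the:Loss}
In the Bernoulli model, let $\xi_n\to(\gamma,\theta,q)$ be a sequence covered by Theorem~\ref{the:LAN} or~\ref{the:Moments}. Then
\[
 \liminf n\E(\tilde q-q_n)^2\ge2(q+1/\theta)^2,\qquad
 \limsup n\E(\hat q-q_n)^2\le\sigma^2(\theta,q)/\gamma,
\]
where $\hat q$ is the last coordinate of $\hat\xi$, and $\sigma^2(\theta,q)<\infty$ does not depend on $\gamma$.
\end{proposition}

Thus, for fixed $\theta$ and $q$, the efficiency of $\tilde q$ is $O(1/\lambda)$.

\begin{remark}
In the Bernoulli model, the subgraph induced by $n_0$ nodes is again a Bernoulli model, with $\theta$ replaced by $\theta n_0/n$. The results therefore apply to samples with $n_0\asymp n$. Every Bernoulli model satisfies \eqref{eq:Thin} when the sampled fraction is small enough.
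\end{remark}

\begin{remark}
Outside the setting of Theorem~\ref{the:Moments}, the exceptional set may depend on $n$. We do not prove that it is empty, that $I_n$ converges, or that the information bound is attained in polynomial time. Pure power laws are not covered.
\end{remark}

\section{Technical proofs}

\subsection{Analysis of subgraph counts}
\label{sec:Counts}

For a community $C=(V,E)$ of size $x$, put
\[
 \nu(C)=\gamma n\,\pr(C_1=C)=\alpha n\,\omega_x(\theta/n)^xq^{|E|}(1-q)^{\binom x2-|E|},\qquad\alpha=\gamma/g_n(\theta).
\]
In the \emph{Poisson model} each $C$ appears $\eta_C$ times, where the $\eta_C$ are independent Poisson variables with means $\nu(C)$. Conditioning on $\sum_C\eta_C=m$ gives the original model. Since $\theta<\theta_*$, for a fixed node set $U$ and fixed $r$ we have
\begin{equation}
 \label{eq:Cover}
 \sum_{C:V\supset U}(1+|C|)^r\nu(C)\lesssim n^{1-|U|}.
\end{equation}
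Take a union bound over the ways of dividing a fixed link set $F$ among communities. As the rank is subadditive, we obtain in both models
\begin{equation}
 \label{eq:Rank}
 \pr(F\subset G)\lesssim n^{-\rk F}.
\end{equation}

The \emph{incidence graph} of a collection of communities is the bipartite graph which joins each community to its nodes. For fixed $\ell$, a community of the model is \emph{bad} if it lies on a cycle of length at most $2\ell$ in the incidence graph, and \emph{good} otherwise. Let $\Xi$ be the sum of $|C|^2$ over the bad communities.

\begin{lemma}
\label{lem:Counts}
Fix a connected graph $F$ and an integer $r\ge2$. In both models $\E\Xi^r\lesssim1$, and uniformly in $C=(V,E)$,
\begin{equation}
 \label{eq:AddOne}
 \|N_F(G\cup E)-N_F(G)\|_{L^r}\lesssim(1+|C|)^{v(F)}.
\end{equation}
In the original model, $\|N_F-\E N_F\|_{L^r}\lesssim\sqrt n$.
\end{lemma}

\begin{proof}
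The variable $\Xi^r$ is at most a count of unions of $r$ short cycles, with each community weighted by a power of its size. By \eqref{eq:Cover}, a bipartite graph with $j$ nodes, $k$ communities, and $e$ incidences has expected weighted count $O(n^{j+k-e})$. A union of cycles has $e\ge j+k$.

The $r$-th power of the difference in \eqref{eq:AddOne} is at most the number of $r$-tuples of copies of $F$ in $G\cup E$ which all meet $V$. If their union has $j$ nodes outside $V$, then its links which are not inside $V$ belong to $G$ and have rank at least $j$. Hence \eqref{eq:Rank} gives \eqref{eq:AddOne}.

Finally, reveal $C_1,\dots,C_m$ one at a time. By \eqref{eq:AddOne} the martingale differences of $N_F$ are bounded in $L^r$, and Burkholder's inequality gives the last claim. \qed
\end{proof}

Let $N^{(3)}=(N_{K_2},N_{S_2},N_{K_3})$. The link, 2-star, and triangle probabilities in \cite[Propositions 1 and 2]{KLL} give $\E N^{(3)}=nd^{(3)}(\xi)+O(1)$, where
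\[
 d^{(3)}=\Big(\tfrac12\gamma\pi_{[2]}q,\ \tfrac12\gamma\pi_{[3]}q^2+\tfrac12(\gamma\pi_{[2]}q)^2,\ \tfrac16\gamma\pi_{[3]}q^3\Big),\qquad\pi_{[r]}=\frac{\theta^rg^{(r)}(\theta)}{g(\theta)}.
\]
This vector determines $q$, and then $\theta g'''(\theta)/g''(\theta)$. The latter is the mean of a nondegenerate power series distribution, so it has a positive derivative and determines $\theta$. Then $\gamma$ is determined. Each step is Lipschitz, so $|\xi-\xi'|\lesssim|d^{(3)}(\xi)-d^{(3)}(\xi')|$. For $b\ge1$ let $\cA_b=\{|N^{(3)}-nd^{(3)}(\xi)|\le b\sqrt n\}$. By Lemma~\ref{lem:Counts} there is a constant $c_1$ such that, for every $r$,
\begin{equation}
 \label{eq:Test}
 \pr_\xi(\cA_b^c)\lesssim b^{-r},\qquad\pr_{\xi+u/\sqrt n}(\cA_b)\lesssim|u|^{-r}\quad\text{for }|u|\ge c_1b.
\end{equation}

In the Bernoulli model, $\pr(F\subset G)=\sum_{F'\subset F}(-1)^{|F'|}(1-p_{F'})^m$, where $p_{F'}=\pr(E_1\cap F'\ne\emptyset)$ is a polynomial in $p$ and $q$ divisible by $p^2$. Means and covariances of counts are thus Laurent series in $1/n$ whose coefficients are polynomials in $(m/n,\theta,q)$. For connected graphs they are $O(n)$ by \eqref{eq:Rank} and Lemma~\ref{lem:Counts}. Hence $\E N=nd+O(1)$ and $\Cov N=n\Gamma+O(1)$, with polynomial $d$ and $\Gamma$.

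\subsection{Analysis of Poisson expansions}

Until Section~\ref{sec:Likelihood} we work in the Poisson model. For a tuple of communities $\bC=(C_1,\dots,C_k)$, $k\ge0$, let
\[
 w(\bC)=\frac1{k!}\prod_i\nu(C_i),\qquad|\bC|=\sum_i|C_i|.
\]
Let $c(\bC)$ be the number of components of its incidence graph, and call $\bC$ \emph{acyclic} if this graph is a forest. A \emph{pattern} is a tuple in which every community has a link, and a \emph{tree} is a connected acyclic pattern. A \emph{type} is an orbit of tuples under relabeling of the nodes. A fixed type $\tau$ has total weight
\begin{equation}
 \label{eq:Weight}
 w(\tau)\asymp n^{|\bigcup_iV_i|+k-\sum_i|V_i|}.
\end{equation}
The exponent is $c(\tau)$ if $\tau$ is acyclic, and at most $c(\tau)-1$ otherwise.

For a function $f$ of $\eta$, let $\partial_Cf(\eta)=f(\eta+\delta_C)-f(\eta)$ and $\hat f(\bC)=\E\partial_{C_1}\cdots\partial_{C_k}f$. The Fock space isometry \cite[Theorem 18.6]{LP} states that, for square integrable $f$ and $f'$,
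\[
 \E ff'=\langle\hat f,\hat f'\rangle:=\sum_\bC w(\bC)\hat f(\bC)\hat f'(\bC).
\]
Applying it to $\partial_Cf$ gives
\begin{equation}
 \label{eq:Energy}
 \sum_C|C|\,\nu(C)\,\E(\partial_Cf)^2=\sum_\bC|\bC|\,w(\bC)\hat f(\bC)^2.
\end{equation}
We also use Mecke's formula $\E[\eta_Cf(\eta-\delta_C)]=\nu(C)\E f(\eta)$ and its iterates. For an array $a$, put $\|a\|_{(t)}^2=\sum_\bC e^{t|\bC|}w(\bC)a(\bC)^2$ and $\|a\|=\|a\|_{(0)}$. Fix $t_0>0$ such that $e^{t_0}\theta<\theta_*$ on $\Theta$.

If $f$ is a function of $G$, put $\phi_f(F)=\E f(G\cup F)$. Then
\begin{equation}
 \label{eq:Phi}
 \hat f(\bC)=\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}\phi_f\Big(\bigcup_{i\in A}E_i\Big),
\end{equation}
which vanishes unless $\bC$ is a pattern. The map $f\mapsto\phi_f$ is triangular with respect to inclusion, with positive diagonal. Hence \emph{every} function of link sets equals $\phi_f$ for some function $f$ of $G$.

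Define $\psi_f$ by $\phi_f(F)=\sum_{F'\subset F}\psi_f(F')$ and substitute this into \eqref{eq:Phi}. Only the sets $F'\subset\bigcup_iE_i$ which meet every $E_i$ survive. When the $E_i$ are disjoint,
\begin{equation}
 \label{eq:Psi}
 \hat f(\bC)=\sum_{F\subset\bigcup_iE_i,\ F\text{ meets every }E_i}\psi_f(F).
\end{equation}

\begin{lemma}
\label{lem:Psi}
Let $f$ be an invariant function of $G$ with $\E f^2\lesssim1$. Then $|\psi_f(F)|\lesssim n^{-c(F)/2}$ for every fixed $F$, and $|\hat f(\bC)|\lesssim n^{-c(\bC)/2}$ for every fixed $\bC$.
\end{lemma}

\begin{proof}
View the components $F_1,\dots,F_c$ of $F$, and their subsets, as communities. M\"obius inversion of \eqref{eq:Psi} writes $\psi_f(F)$ as a signed sum of the numbers $\hat f(F_1',\dots,F_c')$ with $\emptyset\ne F_i'\subset F_i$. Each of these tuples has a type of weight $\asymp n^c$, on which $\hat f$ is constant. The isometry gives the first bound. The second follows, because a set which meets every $E_i$ has at least $c(\bC)$ components. \qed
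\end{proof}

In particular, a fixed type which is not acyclic contributes $O(1/n)$ to $\|\hat f\|^2$.

\subsection{Analysis of the number of components}

Define $\cN a(\bC)=c(\bC)a(\bC)$. The following lemma is the main step.

\begin{lemma}
\label{lem:Key}
Fix $t\in(0,t_0]$. Let $f=f_n$ be invariant functions of $G$ with $\sup|f|+\|\hat f\|_{(t)}\lesssim1$. Let $R=R_n$ be functions of $\eta$ with $\E[R\mid G]=0$ and $\E R^4\lesssim1$. Then $\langle\cN\hat f,\hat R\rangle\to0$.
\end{lemma}

\begin{proof}
Fix $3\le K<\ell$. The \emph{$\ell$-blocks} of a graph are the classes of the equivalence relation on links generated by lying on a common cycle of length at most $\ell$. In a graph with at most $\ell$ nodes these are the usual blocks, bridges included. For an $\ell$-block $b$, let $b_v$ be the set of its links at node $v$. For a graph $H$ and a function $\varphi$ of link sets, define the signed sum
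\[
 \sum\nolimits_F^H\varphi(F)=\sum_b\Big(\sum_{v\text{ node of }b}\varphi(b_v)-\varphi(b)\Big),
\]
where $b$ ranges over the $\ell$-blocks of $H$ with at most $K$ nodes. It has at most $3|E(H)|$ terms. Let $\bC-v$ be obtained by removing node $v$ from all communities, and $\bC^{i,F}$ by removing the links $F$ from $C_i$. Put
\[
 \cV a(\bC)=\sum_{v=1}^n\big(a(\bC)-a(\bC-v)\big),\qquad
 \cB a(\bC)=\sum_i\sum\nolimits_F^{C_i}\big(a(\bC)-a(\bC^{i,F})\big).
\]
We show that $\cV\hat f$ and $\cB\hat f$ are asymptotically orthogonal to $\hat R$, and that their difference approximates $\cN\hat f$.

\medskip\noindent\emph{Step 1: $\langle\cV\hat f,\hat R\rangle=0$.}
The array $\hat f(\bC-v)$ has the form \eqref{eq:Phi}, with $\phi_f(F)$ replaced by $\phi_f(F-v)$. Hence $\cV\hat f$ is the array of a function of $G$, and $R$ is orthogonal to all such functions.

\medskip\noindent\emph{Step 2: $\langle\cB\hat f,\hat R\rangle\to0$.}
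For $C=(V,E)$ let
\[
 u_C=\sum\nolimits_F^C\big(f(G\cup E)-f(G\cup(E\setminus F))\big).
\]
The isometry, Mecke's formula, and $\E u_CR=0$ give
\[
 \langle\cB\hat f,\hat R\rangle=\sum_C\nu(C)\E[u_C\,\partial_CR]=\E X_1R,\qquad X_1=\sum_C\eta_Cu_C(\eta-\delta_C).
\]
We compare $X_1$ with $X_2=\sum_F^G(f(G)-f(G\setminus F))$, which is a function of $G$ and so has $\E X_2R=0$.

A link of a good community $C$ belongs to no other community. A cycle of $G$ of length at most $\ell$ through such a link lies in $C$. Indeed, otherwise a segment of the cycle would join two nodes of $C$ through other communities, and $C$ would be bad. Thus the $\ell$-blocks of $C$ are $\ell$-blocks of $G$, and they give identical terms in $X_1$ and $X_2$.

There are $O(\Xi)$ remaining terms. Each has the form $f(G^\circ\cup F_1)-f(G^\circ\cup F_2)$, where $G^\circ$ is the union of the good communities and $F_1,F_2$ consist of links of bad ones. By Lemma~\ref{lem:Counts}, $X_1-X_2$ is bounded in $L^2$.

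Fix $y$. On $\{\Xi\le y\}$ the bad communities form a tuple of bounded size with a cycle in every component. Such tuples have total weight $O(1)$ by \eqref{eq:Weight}. Mecke's formula gives
\[
 \E\big[|X_1-X_2|;\,\Xi\le y\big]\lesssim\max_{1\le|F|\le y}\E|f(G\cup F)-f(G)|.
\]
Viewed as a community, $F$ has a type of weight $\asymp n$. By \eqref{eq:Energy} and invariance, the right side is $O(n^{-1/2})$. Hence $X_1-X_2\to0$ in probability, and therefore in $L^{4/3}$. H\"older's inequality completes this step.

\medskip\noindent\emph{Step 3: patterns with $|\bC|\le K$.}
There are finitely many types. On a type with $c$ components, each of $\cV\hat f$, $\cB\hat f$, and $\cN\hat f$ is $O(n^{-c/2})$ by Lemma~\ref{lem:Psi}. So only acyclic types matter. For these the $E_i$ are disjoint, and the blocks of $\bigcup_iE_i$ are those of the communities. In \eqref{eq:Psi}, the operator $\cV-\cB$ multiplies $\psi_f(F)$ by
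\begin{equation}
 \label{eq:Euler}
 v(F)-\sum_{b:\,b\cap F\ne\emptyset}\big(v(F\cap b)-1\big).
\end{equation}
The terms with $c(F)>c$ are $O(n^{-(c+1)/2})$, which is negligible. If $c(F)=c$, then $F$ is connected within each component of the pattern. A path between two nodes of a block stays in the block, so every nonempty $F\cap b$ is connected. The sum in \eqref{eq:Euler} is then $\sum_b\rk(F\cap b)=\rk F$, and \eqref{eq:Euler} equals $c$. Therefore
\[
 \|1_{|\bC|\le K}(\cV-\cB-\cN)\hat f\|\to0.
\]

\medskip\noindent\emph{Step 4: large patterns.}
Below, $\varepsilon_K$ denotes quantities which do not depend on $n$ or $\ell$ and tend to zero as $K\to\infty$. The bound on $\|\hat f\|_{(t)}$ gives $\|1_{|\bC|>K}\cN\hat f\|\le\varepsilon_K$.

Given a pattern $\bC'$ and a node $v$ outside it, the tuples $\bC\ne\bC'$ with $\bC-v=\bC'$ satisfy $|\bC|\le2|\bC'|$. Their total weight is at most
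\[
 w(\bC')\Big(\prod_i\big(1+\omega_*\theta(|C_i'|+1)/n\big)-1\Big)\lesssim w(\bC')\,\frac{|\bC'|}n\,e^{2\omega_*\theta|\bC'|/n}.
\]
By the Cauchy--Schwarz inequality, for large $n$,
\[
 \|1_{|\bC|>K}\cV\hat f\|^2\lesssim\sum_{|\bC|>K/2}|\bC|^2e^{2\omega_*\theta|\bC|/n}w(\bC)\hat f(\bC)^2\le\varepsilon_K.
\]

The sum defining $\cB\hat f(\bC)$ has $O(|\bC|^2)$ terms. A given $\bC'$ arises as $\bC^{i,F}$ in $O_K(|\bC'|^{K+1})$ ways, and then $|\bC|=|\bC'|$ and $w(\bC)=O_K(w(\bC'))$. Hence
\begin{equation}
 \label{eq:Crude}
 \|1_{|\bC|>\ell}\cB\hat f\|^2\le O_K(1)\sum_{|\bC|>\ell}|\bC|^{K+3}w(\bC)\hat f(\bC)^2.
\end{equation}
For fixed $K$ this tends to zero as $\ell\to\infty$, uniformly in $n$.

\medskip\noindent\emph{Step 5: the operator $\cB$ on $K<|\bC|\le\ell$.}
Here we need a bound whose constant does not depend on $K$. Again only acyclic types matter, and all $\ell$-blocks are blocks. By \eqref{eq:Psi} and Lemma~\ref{lem:Psi},
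\[
 \hat f(\bC^{i,F})=\sum_H\hat f(\bC[i,H])+O(n^{-(c(\bC)+1)/2}),
\]
where $H$ ranges over the components of $C_i-F$ with a link, and $\bC[i,H]$ is $\bC$ with $C_i$ replaced by $H$. Indeed, since $\bC$ is acyclic, a link set in \eqref{eq:Psi} which meets two such components has more than $c(\bC)$ components.

Write $H\prec C$ if $H$ is a connected induced subgraph of $C$ with a link, and all links of $C$ leaving $H$ have a common endpoint. Every $H$ above satisfies $H\prec C_i$. To see this, recall that paths between nodes of $b$ stay in $b$. If $F=b$, then $H$ contains at most one node of $b$. If $F=b_v$, then no link of $F$ has both ends in $H$, and all links of $F$ contain $v$.

Suppose that $H$ has $y\ge2$ nodes. Choosing $j$ new nodes and the common endpoint gives
\begin{equation}
 \label{eq:Detach}
 \sum_{C\succ H,\ |C|=y+j}\frac{\nu(C)}{\nu(H)}\le(y+j)\frac{\theta^j\omega_{y+j}}{j!\,\omega_y}(1-q)^{yj-\max(y,j)}\lesssim y^2\rho^j
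\end{equation}
for some $\rho<1$. For the last inequality, note that $\omega_{y+j}/(j!\,\omega_y)\le(\omega_*(y+1))^j$, which settles $j\le1$. For $j\ge2$ the exponent is at least $yj/2$, which settles all large $y$. For each of the finitely many remaining $y$, the factor $\theta^j\omega_{y+j}/j!$ decays exponentially because $\theta<\theta_*$.

Up to the negligible errors, the Cauchy--Schwarz inequality gives
\[
 \cB\hat f(\bC)^2\lesssim|\bC|^5\Big(\hat f(\bC)^2+\sum_i\sum_{H\prec C_i}\hat f(\bC[i,H])^2\Big)
\]
with an absolute constant. By \eqref{eq:Detach},
\[
 \|1_{K<|\bC|\le\ell}\cB\hat f\|^2\lesssim o(1)+\sum_{\bC'}w(\bC')\hat f(\bC')^2\sum_{j:\,|\bC'|+j>K}(|\bC'|+j)^8\rho^j\le o(1)+\varepsilon_K.
\]

Steps 3--5 show that $\|(\cV-\cB-\cN)\hat f\|\to0$ when $n\to\infty$, then $\ell\to\infty$, and then $K\to\infty$. Steps 1 and 2 now prove the lemma. \qed
\end{proof}

\subsection{Analysis of the score}

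For an invariant function $h$ of a community, let
\[
 L_h=n^{-1/2}\sum_Ch(C)(\eta_C-\nu(C)),\qquad S_h=\E[L_h\mid G].
\]
We write $L_\kappa$ and $S_\kappa$ when $h$ is the indicator of a type $\kappa$ of communities. Let $\cT_K$ be the set of trees with $|\bC|\le K$. We call a parameter sequence \emph{additive} if, for every $\kappa$,
\[
 \lim_{K\to\infty}\limsup_{n\to\infty}\|\hat S_\kappa-1_{\cT_K}\hat S_\kappa\|=0.
\]

\begin{lemma}
\label{lem:Additive}
For every $\delta>0$ there are sets $\Theta_{n,\delta}\subset\Theta$, whose complements in $\Theta$ have measure at most $\delta$, such that every sequence $\xi_n\in\Theta_{n,\delta}$ is additive.
\end{lemma}

\begin{proof}
If $\kappa$ has no links, then $S_\kappa=0$. Fix a type $\kappa$ with $x$ nodes and at least one link, and put $s=\hat S_\kappa$.

Replacing $\theta$ by $e^t\theta$, with $\alpha$ and $q$ fixed, multiplies $\nu(C)$ by $e^{t|C|}$. Denote this model by $\pr_t$, and its version of $S_\kappa$ by $S_{\kappa,t}$. For $t>0$ its graph can be realized as $G\cup G'$, with $G'$ independent of $G$. Put
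\[
 f^+=e^{-tx}S_{\kappa,t},\qquad J(t)=\E_t(f^+)^2,\qquad f_t=\E[f^+(G\cup G')\mid G].
\]
By \eqref{eq:Phi}, the array $a_t$ of $f_t$ under $\pr$ is also the array of $f^+$ under $\pr_t$. Hence $\|a_t\|_{(t)}^2=J(t)$. The isometry in the two models also gives
\[
 \langle a_t,s\rangle=\E f_tL_\kappa=n^{-1/2}\sum_{C\in\kappa}\nu(C)a_t(C)=e^{-tx}\E_tf^+S_{\kappa,t}=J(t).
\]
Consequently,
\begin{equation}
 \label{eq:Drop}
 \|a_t-s\|^2+\sum_\bC(e^{t|\bC|}-1)w(\bC)a_t(\bC)^2=J(0)-J(t).
\end{equation}

In particular, $\theta^{-2x}\E S_\kappa^2$ is a nonincreasing function of $\log\theta$ for fixed $\alpha$ and $q$. It is bounded uniformly in $n$. Apply the Hardy--Littlewood maximal inequality to its derivative, and integrate over $\alpha$ and $q$. The change of variables from $\xi$ to $(\alpha,\log\theta,q)$ has Jacobian $\asymp1$. We find that
\begin{equation}
 \label{eq:Regular}
 J(0)-J(t)\le Mt\qquad\text{for all }t\in(0,t_0]
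\end{equation}
outside a set of measure $O_\kappa(1/M)$. There are countably many types $\kappa$. Choose $M=M(\kappa,\delta)$ so that these measures sum to at most $\delta$, and let $\Theta_{n,\delta}$ be the set where \eqref{eq:Regular} holds for all $\kappa$.

On this set, \eqref{eq:Drop} gives
\begin{equation}
 \label{eq:Sobolev}
 \|a_t-s\|^2\le Mt,\qquad\sum_\bC|\bC|\,w\,a_t^2\le M,\qquad\sum_\bC|\bC|\,w\,s^2\le M,
\end{equation}
where the third bound follows from the first two by letting $t\downarrow0$.

Fix $t$, and let $R=L_\kappa-S_\kappa$. By Jensen's inequality $\E R^4\lesssim1$ and $\E_t(f^+)^4\lesssim1$. Truncating $f^+$ at level $y$ therefore changes $a_t$ by $O(1/y)$ in $\|\cdot\|_{(t)}$, and so changes $\cN a_t$ by $O_t(1/y)$ in $\|\cdot\|$. Lemma~\ref{lem:Key} applies after truncation, and letting $y\to\infty$ gives $\langle\cN a_t,\hat L_\kappa-s\rangle\to0$. As $\hat L_\kappa$ is supported on single communities, $\langle\cN a_t,\hat L_\kappa\rangle=\langle a_t,\hat L_\kappa\rangle=\langle a_t,s\rangle$. Thus
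\begin{equation}
 \label{eq:Null}
 \langle(\cN-1)a_t,s\rangle\to0.
\end{equation}

From any subsequence, extract one along which $\sqrt{w(\tau)}\,s(\tau)\to s^\infty(\tau)$ and $\sqrt{w(\tau)}\,a_t(\tau)\to a_t^\infty(\tau)$ for all types $\tau$ and all rational $t\in(0,t_0]$. Since $\|a_t\|_{(t)}$ is bounded, \eqref{eq:Null} gives
\[
 \sum_\tau(c(\tau)-1)\,a_t^\infty(\tau)s^\infty(\tau)=0.
\]
The bounds \eqref{eq:Sobolev} pass to the limit by Fatou's lemma. They show that, as $t\downarrow0$, $a_t^\infty$ converges weakly to $s^\infty$ in the $\ell^2$ space with weights $|\tau|$. Hence $\sum_\tau(c(\tau)-1)s^\infty(\tau)^2=0$.

The empty tuple does not contribute, because $\E S_\kappa=0$. So $s^\infty$ vanishes on all disconnected types. By Lemma~\ref{lem:Psi} it also vanishes on all types with a cycle. Together with the third bound in \eqref{eq:Sobolev}, this proves additivity. \qed
\end{proof}

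\subsection{Analysis of conditional laws}

Enumerate the types of communities. Let $L^{(j)}$ and $S^{(j)}$ be the vectors of $L_\kappa$ and $S_\kappa$ over the first $j$ types. Let $e_{n,j}(\xi)$ be the expected bounded Lipschitz distance between the conditional law of $L^{(j)}-S^{(j)}$ given $G$ and $\Nor(0,\Cov(L^{(j)}-S^{(j)}))$, and put $e_n=\sum_j2^{-j}e_{n,j}$.

\begin{lemma}
\label{lem:CLT}
If $\xi_n$ is additive, then $e_n(\xi_n)\to0$.
\end{lemma}

\begin{proof}
Let $h\ge0$ be supported on finitely many types. Write $L=L_h$, $S=S_h$, and $\sigma_n^2=\E L^2-\E S^2$. The communities of a tree are distinct, so
\[
 Y=\sum_{\bC\in\cT_K}\frac{\hat S(\bC)}{k!}\prod_{i=1}^k(\eta_{C_i}-\nu(C_i))
\]
has array $1_{\cT_K}\hat S$. By additivity, $\limsup_n\|S-Y\|_{L^2}\to0$ as $K\to\infty$. We take $K$ larger than all sizes in the support of $h$.

For $r\in[0,1]$ let $\pr^{(r)}$ have density $e^{rL}/\E e^{rL}$. This density and its inverse have bounded moments. The measure $\pr^{(r)}$ is the law of $\eta+\eta'$, where $\eta'$ is an independent Poisson array with means $\nu'=(e^{rh/\sqrt n}-1)\nu\lesssim n^{-1/2}\nu$. We claim that, in $L^2$,
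\begin{equation}
 \label{eq:Shift}
 L(\eta+\eta')-L(\eta)=r\E L^2+o(1),\qquad Y(\eta+\eta')-Y(\eta)=r\E S^2+o(1).
\end{equation}
The first relation follows by computing the mean and variance.

For the second, recall that $\hat S=O(n^{-1/2})$ on $\cT_K$. Write each factor of $Y(\eta+\eta')$ as $(\eta-\nu)+(\eta'-\nu')+\nu'$ and expand. The terms which use only $\eta-\nu$ give $Y(\eta)$. The terms which use only $\nu'$ sum to $O(n^{(1-k)/2})$ for each $k$, and for $k=1$ their sum is
\[
 \sum_C\hat S(C)\nu'(C)=r\E SL+o(1)=r\E S^2+o(1).
\]
Consider any other choice of factors, summed over a type. Its second moment is a sum over pairs of trees which share their centered factors. Such a pair, with the shared communities listed once, is a connected tuple. These tuples have total weight $O(n)$ by \eqref{eq:Weight}, and at least one factor $\nu$ is replaced by $\nu'$. The second moment is therefore $O(n^{-1}\cdot n\cdot n^{-1/2})$. This proves \eqref{eq:Shift}.

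The graph of $\eta+\eta'$ is a function of $(G,\eta')$, and
\[
 \E[(L-Y)(\eta)\mid G,\eta']=\E[S-Y\mid G].
\]
Hence \eqref{eq:Shift} gives
\[
 \E^{(r)}\big|\E^{(r)}[L-Y\mid G]-r\sigma_n^2\big|\le\|S-Y\|_{L^2}+o(1).
\]
Also $\E^{(r)}|S-Y|\lesssim\|S-Y\|_{L^2}$, and $S$ is a function of $G$. Letting $K\to\infty$, we obtain
\[
 \frac{d}{dr}\log\E[e^{rL}\mid G]=\E^{(r)}[L\mid G]=S+r\sigma_n^2+o_\pr(1),
\]
first under $\pr^{(r)}$ and then under $\pr$. The left side is monotone in $r$, so we may integrate by Riemann sums. This gives $\E[e^{L-S}\mid G]=e^{\sigma_n^2/2}+o_\pr(1)$.

Fix $j$, and pass to a subsequence along which $\Cov(L^{(j)}-S^{(j)})\to\Sigma$. Along a further subsequence, the conditional Laplace transform of $L^{(j)}-S^{(j)}$ converges almost surely to $e^{u^\top\Sigma u/2}$ at all rational $u\in(0,\infty)^j$. By convexity it converges on the whole open orthant. Tilt the conditional laws by $u=(1,\dots,1)$. Their moment generating functions then converge near the origin, so the tilted laws converge weakly. Undoing the tilt shows that the conditional laws converge vaguely, and hence weakly, to $\Nor(0,\Sigma)$. \qed
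\end{proof}

By Lemmas~\ref{lem:Additive} and~\ref{lem:CLT}, $e_n\to0$ in Lebesgue measure on $\Theta$. Choose $\delta_n\to0$ such that the measure of $\{e_n>\delta_n\}$ tends to zero, and define
\[
 \Theta_n=\{\xi\in\Theta:\ e_n(\xi)\le\delta_n,\ \operatorname{dist}(\xi,\partial\Theta)\ge n^{-1/4}\}.
\]

\subsection{Analysis of the likelihood ratio}
\label{sec:Likelihood}

We return to the original model, and continue to write $S_h$ for the function of $G$ defined in the Poisson model. The next two proofs use only that $e_n(\xi_n)\to0$ and $\sqrt n\operatorname{dist}(\xi_n,\partial\Theta)\to\infty$. We may pass to subsequences along which $\xi_n$ and all covariance matrices converge.

\begin{proof}[of Theorem~\ref{the:LAN}]
For (i), we may assume that $h$ vanishes on the empty community and has first coordinate $1\{V\ne\emptyset\}$. Write $L=L_h$ and $S=S_h$. Restricting $h$ to sizes at most $K$ changes $L$ in $L^2$ by an amount which tends to zero as $K\to\infty$, uniformly in $n$. Hence, in the Poisson model, the conditional law of $L-S$ converges in probability to some $\Nor(0,\Sigma)$.

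Let $m_1$ be the number of nonempty communities. Their collection has, in the original model, the density
\[
 W=\frac{\pr(\operatorname{Poi}(\gamma n\pi(0))=m-m_1)}{\pr(\operatorname{Poi}(\gamma n)=m)}=\frac1{\sqrt{\pi(0)}}\exp\Big(-\frac{L_1^2}{2\gamma\pi(0)}\Big)+o(1)
\]
with respect to the Poisson model. The error is uniform by the local limit theorem, so $W$ is bounded. The conditional law of $L$ in the original model is the Poisson one reweighted by $W$. Reweighting $\Nor(S,\Sigma)$ by the above Gaussian factor gives $\Nor(B_0S,\Sigma')$, with deterministic $B_0$ and $\Sigma'$ determined by $\Sigma$ and the limit of $\gamma\pi(0)$. Since $S$ is tight, the normalizing constants stay away from zero in probability.

Fourth moments are bounded, so conditional means and covariances converge as well. Since $\Delta(h)=L+O(n^{-1/2})$, this proves (i). It also shows that
\begin{equation}
 \label{eq:Linear}
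 \E[\Delta(h)\mid G]=B_0S_h+o(1)\quad\text{in }L^2.
\end{equation}
These conclusions apply to $\Delta_n$, because $h^*$ is a linear combination of fixed functions with convergent coefficients.

For (ii), the likelihood of the collection of nonempty communities is proportional to
\[
 \frac{m!}{(m-m_1)!}\,\pi(0)^m\prod_{k:V_k\ne\emptyset}\theta^{|V_k|}q^{|E_k|}(1-q)^{\binom{|V_k|}2-|E_k|}.
\]
Let $\bar I=\lim\Cov\Delta_n$. By Stirling's formula, Taylor expansion, and the law of large numbers, the corresponding likelihood ratio at $\xi_n+u/\sqrt n$ is
\[
 \bar Z(u)=\exp\big(u^\top\Delta_n-\tfrac12u^\top\bar Iu+o_\pr(1)\big).
\]
The central limit theorem gives $\Delta_n\to\Nor(0,\bar I)$ in law. Thus the limit of $\bar Z(u)$ has mean one, $\bar Z(u)$ is uniformly integrable, and the singular part of the alternative has vanishing mass. The likelihood ratio of $G$ therefore satisfies $Z(u)=\E[\bar Z(u)\mid G]+o_\pr(1)$.

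Let $I=\lim I_n$. By (i), the conditional law of $\Delta_n-T_n$ converges to $\Nor(0,\bar I-I)$. Truncate $\bar Z(u)$, take conditional expectations, and remove the truncation by uniform integrability. This gives \eqref{eq:LAN}. Also
\[
 \E e^{iu^\top\Delta_n}=e^{-u^\top(\bar I-I)u/2}\,\E e^{iu^\top T_n}+o(1),
\]
so $T_n\to\Nor(0,I)$ in law.

Finally, suppose that $u^\top Iu=0$ for some $u\ne0$. Then $Z(yu)\to1$ in probability for every $y$, so the laws of $G$ at $\xi_n$ and at $\xi_n+yu/\sqrt n$ merge in total variation. This contradicts \eqref{eq:Test} for large $b$ and $y$. Hence $I$ is nonsingular. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:MLE}]
We follow the method of Ibragimov and Has'minskii \cite{IH}. Let $\xi\in\Theta$ be arbitrary, and let $Z(u)=\pr_{\xi+u/\sqrt n}(G)/\pr_\xi(G)$. It suffices to consider those $u$ for which $\gamma n+u_1\sqrt n$ is an integer. For these,
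\begin{equation}
 \label{eq:Lip}
 \|Z(u)^{1/4}-Z(u')^{1/4}\|_{L^4}\lesssim|u-u'|.
\end{equation}
Indeed, the left side is the $\ell^4$ distance between the fourth roots of two probability mass functions. By Minkowski's inequality it is at most the same distance for the collections of nonempty communities. A change in $(\theta,q)$ is then controlled by the $L^4$ norm of the latent score, which is $O(\sqrt n)$. The likelihood ratio of $m$ to $m+1$ communities is $(m+1-m_1)/((m+1)\pi(0))$. Under the latter model it is within $O(n^{-1/2})$ of one in $L^4$, and $|y^{1/4}-1|\le|y-1|$. This proves \eqref{eq:Lip}.

Interpolate $Z^{1/4}$ linearly in $u_1$. By \eqref{eq:Lip} and Kolmogorov's continuity theorem in dimension three, its $\frac15$-H\"older constant on any unit cube is bounded in $L^4$. Let $Q$ be a unit cube at distance $y\ge c_1b$ from the origin. Since $\E[1_{\cA_b}Z(u)]=\pr_{\xi+u/\sqrt n}(\cA_b)$, a $\delta$-net of $Q$ and \eqref{eq:Test} give
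\[
 \Big\|1_{\cA_b}\sup_QZ^{1/4}\Big\|_{L^4}\lesssim\delta^{-3/4}y^{-r/4}+\delta^{1/5}.
\]
Take $\delta=y^{-r/4}$ and sum over the cubes of a grid. As $r$ is arbitrary, for every $r$ we have
\begin{equation}
 \label{eq:Tail}
 \E\Big[1_{\cA_b}\sum_{Q:\,\operatorname{dist}(0,Q)\ge c_1b}\sup_QZ\Big]\lesssim b^{-r}.
\end{equation}
The maximum of $Z$ is at least one. Hence \eqref{eq:Test} and \eqref{eq:Tail} give $\pr_\xi(\sqrt n|\hat\xi-\xi|>b)\lesssim b^{-r}$, which proves the moment bound.

Along $\xi_n$, the H\"older bound makes \eqref{eq:LAN} uniform on compact sets of $u$. The quadratic in \eqref{eq:LAN} is uniformly strictly concave, with maximizer $I_n^{-1}T_n$ and maximum $\frac12T_n^\top I_n^{-1}T_n$. This gives (i) and (iii).

Set $Z=0$ outside the rescaled parameter set. Local uniform convergence and \eqref{eq:Tail} give
\[
 \int\big|Z(u)-e^{u^\top T_n-u^\top I_nu/2}\big|\,du=o_\pr(1).
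\]
Multiplying by the prior density and normalizing yields (iv).

Finally, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} states that in a locally asymptotically normal experiment with nonsingular information $I$, the local minimax risk is asymptotically at least the risk of a $\Nor(0,I^{-1})$ error. Applied along subsequences, it gives (ii). \qed
\end{proof}

We record a consequence for the Bernoulli model. Let $\bar N=(N-\E N)/\sqrt n$, centered at $\xi_n\to\xi$. Then
\begin{equation}
 \label{eq:Derivative}
 \Cov(\bar N,T_n)\to\dot d(\xi).
\end{equation}
Indeed, under $\xi_n+u/\sqrt n$ the vector $\bar N$ has bounded moments, and its mean tends to $\dot du$. By \eqref{eq:LAN} and Le Cam's third lemma, every limit in law $(\bar N_\infty,T)$ of $(\bar N,T_n)$ satisfies $\E[\bar N_\infty e^{u^\top T-u^\top Iu/2}]=\dot du$. Differentiating at $u=0$ gives \eqref{eq:Derivative}.

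\subsection{Analysis of thin communities}

Consider the Poisson version of the Bernoulli model, with $\xi_n\to\xi$ and \eqref{eq:Thin}. For a type of trees $\tau$, let $\bar w(\tau)=\lim w(\tau)/n$, and let $v(\tau)$ be its number of nodes. Let $\cF(\tau)$ be the family of connected link sets in $\bigcup_iE_i$ which meet every $E_i$. To a function $\psi$ on isomorphism classes of connected graphs we attach
\[
 \Psi(\tau)=\sum_{F\in\cF(\tau)}\psi(F),\qquad\|\psi\|_*^2=\sum_\tau\bar w(\tau)|\Psi(\tau)|^2,
\]
where the last sum is over types of trees.

\begin{lemma}
\label{lem:Dense}
Every $\psi$ with $\|\psi\|_*<\infty$ is a limit in this norm of finitely supported functions.
\end{lemma}

\begin{proof}
For complex $z$ let $\psi_z(F)=z^{v(F)}\psi(F)$. A node of a tree is \emph{private} if it belongs to one community only. Every $F\in\cF(\tau)$ contains all nodes which are not private. The binomial theorem therefore gives
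\[
 \Psi_z(\tau)=\sum_Uz^{v(\tau)-|U|}(1-z)^{|U|}\Psi(\tau-U),
\]
where $U$ ranges over sets of private nodes, and $\Psi=0$ if a community has no links.

Put $\rho_1=|z|(|z|+|1-z|)$ and $\rho_2=|1-z|(|z|+|1-z|)$. By the Cauchy--Schwarz inequality,
\[
 |\Psi_z(\tau)|^2\le\sum_U\rho_1^{v(\tau)-|U|}\rho_2^{|U|}|\Psi(\tau-U)|^2.
\]
Adding $j$ private nodes to a community, with arbitrary links, multiplies the limiting weight by $\theta^j/j!$. Hence, with $k$ denoting the number of communities of $\tau$,
\begin{equation}
 \label{eq:Contraction}
 \|\psi_z\|_*^2\le\sum_\tau\bar w(\tau)|\Psi(\tau)|^2\rho_1^{v(\tau)}e^{k\theta\rho_2}.
\end{equation}

Let $k\ge2$. Then $\Psi(\tau)=0$ unless the nonprivate nodes of each $C_i$ lie in a single component $H_i$ of $C_i$ with $y_i\ge2$ nodes. In that case $\Psi(\tau)=\Psi(H_1,\dots,H_k)$. Adding to the $i$-th community $j$ private nodes with no links to $H_i$ multiplies the limiting weight by $(\theta(1-q)^{y_i})^j/j!$. The tree $(H_1,\dots,H_k)$ has $1+\sum_i(y_i-1)$ nodes. Thus, given this tree, the weighted average of $\rho_1^{v(\tau)}e^{k\theta\rho_2}$ equals $\rho_1\prod_i\beta_{y_i}(z)$, where
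\[
 \beta_y(z)=\rho_1^{y-1}\exp\big(\theta\rho_2-\theta(1-\rho_1)(1-q)^y\big).
\]

For $z\in[0,1)$ we have $\rho_1=z$ and $\rho_2=1-z$. Since $1-(1-q)^y\le(y-1)q(2-q)$, condition \eqref{eq:Thin} gives
\[
 \beta_y(z)\le(ze^{1-z})^{y-1}<1\qquad\text{for all }y\ge2.
\]
In a small complex neighborhood of such a point, $\rho_1$ is bounded away from one, so $\beta_y\le1$ for all large $y$. By continuity this holds for all $y\ge2$ in a smaller neighborhood. For $k=1$, the factor in \eqref{eq:Contraction} is then at most $e^{\theta\rho_2}$. We conclude that $\|\psi_z\|_*^2\le e^{\theta\rho_2}\|\psi\|_*^2$ on a connected open set containing $[0,1)$.

On this set $z\mapsto\Psi_z\in\ell^2(\bar w)$ is locally bounded and has polynomial coordinates, so it is holomorphic. Its Taylor coefficients at zero come from the finitely supported functions $\psi(F)1\{v(F)=j\}$. A vector orthogonal to all these coefficients is orthogonal to every $\Psi_z$, by the identity theorem. As $z\uparrow1$, $\Psi_z$ is bounded and converges weakly to $\Psi$. The vector is thus orthogonal to $\Psi$, which proves the lemma. \qed
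\end{proof}

\begin{proof}[of Theorem~\ref{the:Moments}]
We first realize a finitely supported function $\psi'$ by subgraph counts. For connected $F$ and nonempty $F'$,
\[
 \psi_{N_F}(F')=\sum_{F_1\supset F',\ F_1\cong F}\pr(F_1\setminus F'\subset G,\ F'\cap G=\emptyset).
\]
This vanishes unless $F'$ embeds in $F$, and it equals $1-o(1)$ when $F'\cong F$. It is $O(n^{1-c(F')})$ by \eqref{eq:Rank}, because $\rk(F_1\setminus F')\ge\rk F-\rk F'$. Solving a triangular system, we find a finite sum
\[
 f=n^{-1/2}\sum_Fb_{n,F}(N_F-\E N_F)
\]
with bounded coefficients, such that $\sqrt n\,\psi_f=\psi'$ on connected graphs.

On trees, \eqref{eq:Psi} gives $\sqrt n\hat f\to\Psi'$. On any other fixed type with $c$ components, $\hat f=O(n^{1/2-c})$, so the type contributes $o(1)$ to $\|\hat f\|^2$. By \eqref{eq:AddOne} and \eqref{eq:Energy}, $\sum_\bC|\bC|w\hat f^2\lesssim1$. It follows that
\begin{equation}
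 \label{eq:CountLimit}
 \E f^2\to\|\psi'\|_*^2,\qquad\lim_{K\to\infty}\limsup_{n\to\infty}\|\hat f-1_{\cT_K}\hat f\|=0.
\end{equation}

Now let $h$ be supported on finitely many types, and write $S=S_h$. The functional $\Lambda(\psi)=\sum_\kappa\bar w(\kappa)h(\kappa)\Psi(\kappa)$, summed over types of communities with a link, is continuous for $\|\cdot\|_*$. By Lemma~\ref{lem:Psi}, any subsequence has a further one along which $\sqrt n\,\psi_S$ converges on connected graphs to some $\psi$, and $\sqrt n\hat S\to\Psi$ on trees. Then $\E S^2=\E SL_h\to\Lambda(\psi)$, and Fatou's lemma gives $\|\psi\|_*^2\le\Lambda(\psi)$. With $f$ as above, $\E fS=\E fL_h\to\Lambda(\psi')$. Therefore
\[
 0\le\lim\E(S-f)^2=\Lambda(\psi)-2\Lambda(\psi')+\|\psi'\|_*^2.
\]
By Lemma~\ref{lem:Dense} we may let $\psi'\to\psi$. The right side then tends to $\|\psi\|_*^2-\Lambda(\psi)\le0$, so its infimum is zero. In particular,
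\[
 \lim\E S^2=\sup_{\psi'\text{ finitely supported}}\big(2\Lambda(\psi')-\|\psi'\|_*^2\big),
\]
which does not depend on the subsequence. Along the whole sequence, $S$ is thus approximated arbitrarily well in $L^2$ by linear combinations of counts. By truncation and polarization, the approximation and the convergence of $\Cov(S_h)$ extend to all vector-valued $h$ of polynomial growth.

By \eqref{eq:CountLimit} the sequence $\xi_n$ is additive. Lemma~\ref{lem:CLT} and Section~\ref{sec:Likelihood} now give the conclusions of Theorems~\ref{the:LAN} and~\ref{the:MLE}. The matrix $\Sigma$ in the proof of Theorem~\ref{the:LAN} does not depend on the subsequence, so $I_n$ converges to a matrix $I=I(\xi)$.

We return to the original model. By \eqref{eq:Linear} and the boundedness of $W$, the score $T_n$ is approximated arbitrarily well in $L^2$ by bounded linear combinations of finitely many centered counts. By \eqref{eq:Derivative}, the matrix $B=\dot d^\top(\Gamma+K^{-1}\Id)^{-1}$ minimizes
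\[
 \lim_{n\to\infty}\E|T_n-B\bar N|^2+K^{-1}\operatorname{tr}(BB^\top).
\]
The minimum therefore tends to zero as $K\to\infty$. Consequently $B\dot d=\lim_n\Cov(B\bar N,T_n)\to I$. Since $\tilde\xi$ is $\sqrt n$-consistent by Section~\ref{sec:Counts}, Taylor expansion gives
\[
 \sqrt n(\check\xi_K-\xi_n)=(B\dot d)^{-1}B\bar N+o_\pr(1).
\]
Comparing this with Theorem~\ref{the:MLE}(i) completes the proof. \qed
\end{proof}

\subsection{Analysis of the three-count estimator}

\begin{proof}[of Proposition~\ref{the:Loss}]
Let $D_i(v)$ be the degree of node $v$ in $C_i$, and let $X=\sum_{i<j}\sum_vD_i(v)D_j(v)$. Let $K_4^-$ be $K_4$ with one link removed. Each of $N_{K_2}$, $N_{K_3}$, $N_{K_4}$, $N_{K_4^-}$, and $N_{S_2}-X$ equals the sum of the corresponding counts inside $C_1,\dots,C_m$, up to an error caused by bad communities with $\ell=4$. The error is at most a polynomial in $\Xi$ times $1+\max_v\sum_iD_i(v)$. As $\Xi$ and each $\sum_iD_i(v)$ have bounded moments, it is $o(\sqrt n)$ in $L^2$.

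By Taylor expansion, $\sqrt n(\tilde q-q_n)=U_n+o_\pr(1)$, where $U_n$ is linear in the three normalized counts. The coefficient of the 2-star count is $-2/(\gamma\theta^3q)$. Since $U_n$ is bounded in $L^4$, we have $\liminf n\E(\tilde q-q_n)^2\ge\liminf\E U_n^2$.

Condition on the types of $C_1,\dots,C_m$. Apart from the errors, only $X$ remains random. Its terms for different pairs $i<j$ are uncorrelated, and the term for $(i,j)$ has variance
\[
 \frac1{n-1}\sum_v(D_i(v)-\bar D_i)^2\sum_v(D_j(v)-\bar D_j)^2,
\]
where bars denote averages over all $n$ nodes. Since $\E\sum_vD_i(v)^2\to\theta^2q(1+\theta q)$,
\[
 \liminf\E U_n^2\ge\frac4{(\gamma\theta^3q)^2}\cdot\frac{\gamma^2}2\,\theta^4q^2(1+\theta q)^2=2(q+1/\theta)^2.
\]

For the second claim, consider the statistic $6N_{K_4}-qN_{K_4^-}$, with the coefficient $q$ held fixed. Its variance divided by $n$ tends to $\gamma\sigma_0^2$, where $\sigma_0^2$ depends only on $\theta$ and $q$. Its limiting mean per node at a parameter $(\gamma',\theta',q')$ is $\gamma'\theta'^4q'^5(q'-q)/4$, whose gradient at $\xi$ is $a=(0,0,\gamma\theta^4q^5/4)$. By \eqref{eq:Derivative}, projecting the normalized statistic on the coordinates of $T_n$ gives $a^\top I_n^{-1}a\le\gamma\sigma_0^2+o(1)$. Theorem~\ref{the:MLE}(i) now yields
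\[
 n\E(\hat q-q_n)^2=(I_n^{-1})_{33}+o(1)\le\frac{16\sigma_0^2}{\gamma\theta^8q^{10}}+o(1),
\]
as required. \qed
\end{proof}

\end{document}
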